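# Mitigation Beats Detection Even When the Attacker Can Query the Mitigator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gluch and Goldwasser separated two ways of protecting a generative model from adversarial inputs: *defense by detection* (DbD) and *defense by mitigation* (DbM). Their theorem assumes identity-based fully homomorphic encryption, zk-SNARKs and signatures. It also covers only an attacker who has never seen the mitigator answer. We remove both restrictions.

Under no assumption, we prove that there is a generative task with two properties. First, for every large enough polynomial $K$, training on $K$ samples yields a deterministic, stateless mitigator that no efficient attacker with $K/8$ samples can fool. This holds after any polynomial number of adaptive queries to the mitigator and to the error oracle. Second, no polynomial-time DbD withstands an attacker who spends one sample per input.

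The proof is a case distinction on the existence of one-way functions. The task can be made efficiently samplable and checkable if one-way functions exist, and only if infinitely-often one-way functions exist.

## 1 Introduction

The owner of a published model can respond to adversarial inputs in two ways. She can flag the inputs on which the model errs, or she can compute better answers than the model gives. Gluch and Goldwasser [2025] formalized these options as DbD and DbM. They proved the two equivalent for classification and, under strong cryptographic assumptions, separated them for generation.

In their protocol the mitigator speaks once, after the attacker has committed to its inputs. A deployed system answers many times, and an attacker can study the answers. This matters for their construction. Each answer of their mitigator is itself a harder input, so an attacker who feeds the answers back soon reaches an input that the mitigator cannot handle.

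This leaves two questions.

1. Is mitigation still stronger than detection when the attacker can **query** the mitigator freely?
2. Which **assumptions** does such a separation need?

### Our Contributions

We call a DbM *reusable* if its mitigator is a fixed deterministic function on which the attacker finds no error, even with adaptive oracle access to it. Theorem 1 shows, unconditionally, that some generative task has a reusable DbM and no DbD.

The table compares it with the original theorem and with the sample-complexity separation in the later version of that paper [Gluch, Goldwasser and Struss, 2026]. Here $n$ is the security parameter and $C$ is a constant.

| | Gluch–Goldwasser | Later version | Theorem 1 |
|---|---|---|---|
| Assumptions | IB-FHE, zk-SNARKs, signatures | cryptographic | **none** |
| Queries to the mitigator before the attack | 0 | 0 | **any polynomial** |
| Training samples | $K$ | $O(K)$ | $K$ |
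| Inference samples | $O(\sqrt K)$, for one round | $O(\sqrt K)$, for one round | $0$, over all rounds |
| Attacker samples tolerated | $K/(10C)$ | $O(K)$ | $K/8$ |
| Samples used to defeat detection | $O(1)$, for one input | $O(\sqrt K\log^2 n)$ | one per input |

For a single round, inference samples can always be drawn during training, as Gluch and Goldwasser observe. The main gains are therefore in the first two rows.

Theorem 1 is nonconstructive: we give two constructions and prove that one of them works. Theorem 2 determines what is needed if the task itself must be efficiently samplable and checkable. One-way functions suffice, and infinitely-often one-way functions are necessary.

## 2 Technical Overview

**(Theorem, informal)** *There is a generative task on which a fixed private model resists every efficient black-box attacker with a constant fraction of the training samples, while every efficiently trained, accurate public model can be attacked undetectably.*

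*Remark 1.* A reusable mitigator is itself an accurate model, which a DbD could publish. So no attack that merely queries the published model can prove the theorem. The attack must use the model's code.

*Sketch.* As in Gluch and Goldwasser [2025], the task has levels, and higher levels take more samples to learn. Our level $j$ consists of a function $g_j$ and a short key $\kappa_j$. An answer names a level and evaluates its function on the input.

Each input also carries a message under a one-time pad. On natural inputs the message is zero. If the message contains $\kappa_j$, all answers of level $j$ count as errors. An attacker can XOR any message into a natural input, and no detector can notice.

It remains to find functions whose keys are hidden from oracle access but exposed by any circuit that approximates them.

*If one-way functions exist,* $g_j$ plays the verifier in a resettably sound zero-knowledge argument. It releases a masked copy of $\kappa_j$ when it accepts. A party with oracle access and no witness cannot make it accept in any session whose mask it knows. A party holding code can run the zero-knowledge simulator. A model may use level $j$ on few inputs and may err, so each input contains many independent sessions, and we recover a reliable verifier by voting.

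*If one-way functions do not exist,* $g_j$ verifies an information-theoretic authentication tag. Queries are useless, because new tags are almost always invalid. However, any circuit that tells valid tags from random ones determines the key, given one more sample. Since there are no one-way functions, the key can then be computed efficiently. ∎

## 3 Related Work

**Detection and mitigation.** The closest work is Gluch and Goldwasser [2025], from which we take the model, the use of levels, and the idea of hiding what makes an input hard. The later version also separates the defenses by running time, again for one round; we do not address its circuit-size bounds. Detection with abstention was studied by Goldwasser et al. [2020]. Tramèr [2022] related detection to robust classification. Głuch et al. [2025] showed that attacks fooling all efficient defenders imply a cryptographic primitive. The necessity part of Theorem 2 also covers attacks tailored to one model.

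**Obfuscation.** Functions whose code reveals more than their oracle are due to Barak et al. [2012]. So is the strategy of proving an unconditional result by cases on one-way functions. Bitansky and Paneth [2015] extended such functions to approximate implementations and connected them to resettable soundness [Barak et al., 2001]. Our first construction builds on that connection and uses the protocol of Chung, Pass and Seth [2016]. Its voting step is standard direct-product decoding; see Impagliazzo et al. [2010].

**Learning without one-way functions.** Posterior sampling by inversion goes back to Impagliazzo and Luby [1989] and Impagliazzo and Levin [1990]. Naor and Rothblum [2006] and Hirahara and Nanashima [2023] developed it for learning. Our second construction combines it with the leftover hash lemma [Håstad et al., 1999], read as a list-decoding bound in the manner of Ta-Shma and Zuckerman [2004].

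## 4 Connections to Transferable Attacks

A common black-box attack trains a substitute model on the target's answers, attacks the substitute, and relies on transfer [Papernot et al., 2016]. On our task, every efficiently trained accurate substitute can be attacked. Yet no efficient procedure of this kind that uses at most $K/8$ samples fools the private model, whatever polynomial number of queries it makes. Queries therefore cannot replace samples as a source of transfer.

This does not settle the conjecture of Gluch and Goldwasser on transfer between models with equal resources.

## 5 Preliminaries

We write $[n]=\{1,\dots,n\}$. As in the original framework, defenders are probabilistic polynomial-time (PPT) algorithms and attackers are polynomial-size randomized circuits. A *model* is a randomized circuit, evaluated with fresh coins each time. The cryptographic facts we use are stated in Section 10.

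**Definition 1 (Learning Task).** A task $\mathbb L$ gives, for each $n$, a distribution over pairs $(\mathcal D,h)$. Here $\mathcal D$ is a distribution over pairs $(x,y)$ of strings of polynomial length, and $h(x,y)\in\{0,1\}$ equals $1$ when $y$ is an error on $x$.

The task is *efficient* if $(\mathcal D,h)$ is determined by a uniform string $\theta$ of polynomial length, given which one can sample $\mathcal D$ and compute $h$ in polynomial time.

Inputs drawn from the marginal $\mathcal D_{\mathcal X}$ are called *natural*. For a model $f$ and a batch of $q$ inputs, put
$$\mathsf{err}(f)=\Pr_{x\sim\mathcal D_{\mathcal X}}[h(x,f(x))=1],\qquad \mathsf{err}(\mathbf x,\mathbf y)=\frac1q\sum_{t\in[q]}h(x_t,y_t).$$
Every experiment begins by drawing $(\mathcal D,h)$. The parties then draw independent samples from $\mathcal D$.

## 6 Formal Definitions

A trainer outputs a model $f$ and a private string $\mathsf{priv}$. The attacker receives the code of $f$ and returns a batch $\mathbf x$ of $q$ inputs. A detector, given $(f,\mathsf{priv},\mathbf x)$ and its own samples, outputs a flag $b$.

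**Definition 2 (Defense by Detection).** A trainer and a detector form an $(\epsilon,\delta)$-DbD against $A$ samples if the following hold for all large $n$.

- **Correctness.** $\Pr[\mathsf{err}(f)\le\epsilon]\ge1-\delta$.
- **Completeness.** On a natural batch, $\Pr[b=1]\le\delta+\mathsf{negl}(n)$.
- **Soundness.** For every attacker that draws at most $A$ samples,
$$\Pr[\mathsf{err}(\mathbf x,f(\mathbf x))>\epsilon\text{ and }b=0]\le\delta+\mathsf{negl}(n).$$

In a DbM, the detector is replaced by a mitigator that also outputs answers $\mathbf y$. These replace $f(\mathbf x)$ in the soundness condition. Gluch and Goldwasser require their defenses to work for all admissible $\epsilon,\delta$, so excluding one constant pair excludes a DbD in their sense.

**Definition 3 (Reusable Defense by Mitigation).** A *reusable DbM against $A$ samples* consists of a trainer and a deterministic polynomial-time function $\mathsf{Mit}(\mathsf{priv},x)$ with the following properties.

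- **Correctness.** $\mathsf{err}(f)=0$ always.
- **Soundness.** Consider any attacker that receives $f$, draws at most $A$ samples, and has adaptive oracle access to $\mathsf{Mit}(\mathsf{priv},\cdot)$ and to $h$. It outputs an $x$ with $h(x,\mathsf{Mit}(\mathsf{priv},x))=1$ with negligible probability.

Applying $\mathsf{Mit}$ to each input and never flagging gives a DbM for all $\epsilon,\delta$ and every polynomial $q$. Except with negligible probability, it makes no error over any polynomial number of adaptive rounds. Otherwise an attacker could violate soundness by outputting a random one of its queries.

## 7 Learning Task $\mathbb L^{\mathsf{key}}$

### 7.1 Ladders

We build the task from the following data. For each $n$, a random secret $\theta$ determines:

- a *query* distribution $\mathcal U$ and a *hint* distribution $\mathcal H$;
- for each level $j\in[n]$, a key $\kappa_j\in\{0,1\}^n$ and a function $g_j$ on queries.

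Queries, hints and values of $g_j$ have fixed polynomial lengths. A *ladder sample* is a pair $(u,\eta)\sim\mathcal U\times\mathcal H$. Throughout, malformed strings are parsed as a fixed default value.

A *predictor* is a randomized circuit $\varphi$ that maps a query to a pair $(j,v)$ with $0\le j\le n$. For fixed $\theta$ and $j\in[n]$, define
$$\mathsf{right}_j=\Pr_{u\sim\mathcal U}[\varphi(u)=(j,g_j(u))],\qquad \mathsf{wrong}_j=\Pr_{u\sim\mathcal U}[\varphi(u)=(j,v)\text{ with }v\ne g_j(u)].$$
Level $j$ is *heavy* if $\mathsf{right}_j-\mathsf{wrong}_j\ge\tau$, where $\tau=n^{-2}$. Finally, put $K_j=2^{j+1}n$.

**Definition 4 (Ladder).** These data form a *ladder* if three properties hold. In the first two, $j=j(n)$ is any level for which $K_j$ is polynomially bounded.

- **Learnability.** From $K_j$ ladder samples, an algorithm running in time $\mathsf{poly}(n,K_j)$ outputs a deterministic circuit that computes $g_j$ everywhere, except with negligible probability.
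- **Secrecy.** Consider a polynomial-size adversary with $K_j/4$ ladder samples, all keys $\kappa_i$ for $i\ne j$, and oracle access to $g_1,\dots,g_n$. It outputs $\kappa_j$ with negligible probability.
- **Extraction.** For every PPT algorithm that draws ladder samples and outputs a predictor $\varphi$, there are a polynomial-size randomized circuit $\mathsf{Ext}$ and an infinite set $\mathcal N\subseteq\mathbb N$ with the following property. Let $\eta$ be a fresh hint and $(w_1,\dots,w_n)=\mathsf{Ext}(\varphi,\eta)$. Along $\mathcal N$, with probability $1-o(1)$, we have $w_j=\kappa_j$ for every heavy $j$.

**Defining $\mathcal D$.** Given a ladder, draw $\theta$ and an independent uniformly random function $F:\{0,1\}^n\to\{0,1\}^{1+n^2}$. A sample of $\mathbb L^{\mathsf{key}}$ is
$$x=(\nu,F(\nu),u),\qquad y=(0,\eta),$$
where the *nonce* $\nu$ is uniform and $(u,\eta)$ is a ladder sample.

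**Defining $h$.** On $x=(\nu,c,u)$ and $y=(j,v)$, compute the *message*
$$(w_0,w_1,\dots,w_n)=c\oplus F(\nu),$$
where $w_0$ is one bit and the other parts have $n$ bits. Put $\kappa_0=1$. Then $h(x,y)=1$ exactly when
$$w_j=\kappa_j,\qquad\text{or}\qquad j\ge1\text{ and }v\ne g_j(u).\tag{1}$$
Natural inputs have message zero, so every answer of level $0$ is valid on them. In particular, the labels are valid.

### 7.2 A ladder from one-way functions

**Lemma 1.** *If one-way functions exist, there is a ladder in which $\theta$ is a uniform string of polynomial length and all samplers and functions run in polynomial time. Extraction holds with $\mathcal N=\mathbb N$.*

*Proof.* Let $G:\{0,1\}^n\to\{0,1\}^{2n}$ be a pseudorandom generator. Let $(P,V)$ be the protocol of Fact 2 for membership in the range of $G$. Write it as $R=R(n)$ rounds, each a prover message followed by a verifier reply. The last reply is the verdict. Put $N=Rn^6$ and $T=n^5$.

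**Definition of the ladder.** The levels have independent secrets, so we describe level $j$ and omit its index.

Choose uniform $s,k,\kappa\in\{0,1\}^n$ and put $z=G(s)$. Choose a uniform polynomial of degree less than $n$ over $\mathrm{GF}(2^{2n})$ with constant term $(k,\kappa)$. A *share* consists of a uniform point with first bit $1$ and the polynomial's value there. Shares at $n$ distinct points determine $(k,\kappa)$, and fewer than $n$ shares are independent of it [Shamir, 1979].

For a *session* $\sigma\in\{0,1\}^n$, a pseudorandom function gives a verifier tape and an $n$-bit mask:
$$(\rho_\sigma,\pi_\sigma)=\mathsf{PRF}_k(\sigma).$$
A *request* is a tuple $e=(\sigma,a_1,\dots,a_i)$, where $i\in[R]$ and the $a$'s are prover messages. Its reply $\mathsf{rep}(e)$ is defined as follows.

- If $i<R$, it is the $i$-th reply of $V(z;\rho_\sigma)$ to these messages.
- If $i=R$, it is $\kappa\oplus\pi_\sigma$ when $V(z;\rho_\sigma)$ accepts, and $\bot$ otherwise.

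To draw a *natural request*, choose $\sigma$ and $i$ uniformly, run $P(z,s)$ against $V(z;\rho_\sigma)$, and keep the first $i$ prover messages.

A query consists of $N$ independent natural requests for each level. The function $g_j$ returns the replies to the $N$ requests of level $j$.

A hint contains $T$ independent queries, called *contexts*. For each level $j$ it also contains the statement $z$, a *ticket* $(\sigma,\pi_\sigma)$ with $\sigma$ uniform, and, with probability $2^{-j}$, a share.

**Learnability.** The number of level-$j$ shares in $K_j$ samples is binomial with mean $2n$. By the Chernoff bound it is at least $n$, except with probability $e^{-n/4}$. The points are distinct except with negligible probability. Interpolation gives $(k,\kappa)$, which together with $z$ gives a circuit for $g_j$.

**Secrecy.** The other levels can be simulated efficiently, so consider level $j$ alone. We modify the experiment in steps.

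*Hybrid 1.* The number of shares in $K_j/4$ samples has mean $n/2$. It is less than $n$ except with probability $e^{-n/6}$. We may therefore replace these shares by shares of zero.

*Hybrid 2.* The key $k$ is now used only to evaluate the pseudorandom function, which we replace by a random function. Call a session *ticketed* if it occurs in one of the adversary's tickets. Abort if a ticketed session also occurs in a natural request in the adversary's samples. Both changes have negligible effect.

For an unticketed $\sigma$, the mask $\pi_\sigma$ is used only in $\kappa\oplus\pi_\sigma$. We may sample that string uniformly, without reference to $\kappa$. Let $\mathsf{Bad}$ be the event that an oracle query contains an accepted final request in a ticketed session. Until $\mathsf{Bad}$ occurs, the adversary's view is independent of $\kappa$. Its success probability is thus at most $\Pr[\mathsf{Bad}]+2^{-n}$.

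Suppose that $\Pr[\mathsf{Bad}]\ge1/p(n)$ for a polynomial $p$ and infinitely many $n$.

*Hybrid 3.* Generate each natural request in the samples with the zero-knowledge simulator, applied to the honest verifier with $\rho_\sigma$ as auxiliary input. There are polynomially many such requests, and $\mathsf{Bad}$ is efficiently recognizable. Replacing them one at a time therefore changes its probability negligibly. Truncate the simulator after a polynomial number of steps, chosen by Markov's inequality so that the total probability of truncation is at most $1/(2p(n))$.

*Hybrid 4.* The experiment now has polynomial size and uses $s$ only through $z=G(s)$. Replace $z$ by a uniform string. It lies outside the range of $G$ except with probability $2^{-n}$, and $\Pr[\mathsf{Bad}]$ remains non-negligible.

In this last experiment, the tapes of ticketed sessions are independent and uniform. They are used only to compute the verifier's replies to oracle requests. So $\mathsf{Bad}$ is a successful resetting attack on a false statement, contradicting Fact 2.

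**Extraction.** Fix $\theta$, a predictor $\varphi$, and a heavy level $j$. We first build a decoder for $\mathsf{rep}$.

Score a run of $\varphi$ on $u$ as $+1$ if it outputs $(j,g_j(u))$, as $-1$ if it gives another answer of level $j$, and as $0$ otherwise. Let $\Delta(u)$ be the expected score, so that $\mathbb E\Delta\ge\tau$. Let $\Delta_t(e)$ be the expectation of $\Delta(u)$ when the $t$-th request of level $j$ is set to $e$. Put $\bar\Delta(e)=\frac1N\sum_t\Delta_t(e)$.

The requests in $u$ are independent. Hence the functions $\Delta_t-\mathbb E\Delta$, each evaluated on its own request, are projections of $\Delta-\mathbb E\Delta$ onto mutually orthogonal subspaces. This gives
$$\sum_{t\in[N]}\mathrm{Var}(\Delta_t)\le\mathrm{Var}(\Delta)\le1.$$
By convexity, $\mathrm{Var}(\bar\Delta(e))\le1/N$ for a natural request $e$. Chebyshev's inequality yields
$$\Pr_e[\bar\Delta(e)<\tau/2]\le\frac4{N\tau^2}=\frac4{Rn^2}.$$

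On input $e$, the decoder $\mathsf{Dec}$ does the following for each of the $T$ contexts in the hint. It places $e$ at a uniform position $t$ of level $j$ and runs $\varphi$. If the answer has level $j$, its $t$-th component is cast as a vote. The decoder returns the most frequent vote. We choose the positions and the coins of $\varphi$ in advance, so $\mathsf{Dec}$ is a deterministic circuit.

If the total score is positive, a strict majority of the votes equal $\mathsf{rep}(e)$. For fixed $e$, the $T$ scores are independent with mean $\bar\Delta(e)$. When $\bar\Delta(e)\ge\tau/2$, Hoeffding's inequality bounds the probability of a nonpositive total by $\exp(-T\tau^2/8)=\exp(-n/8)$. Thus
$$\Pr_{\mathsf{Dec},\,e}[\mathsf{Dec}(e)\ne\mathsf{rep}(e)]\le\frac4{Rn^2}+\exp(-n/8).\tag{2}$$

Let $(\sigma,\pi_\sigma)$ be the level-$j$ ticket in the hint. Let $V^*$ be the verifier that has auxiliary input $(\sigma,\mathsf{Dec})$ and replies to $a_1,\dots,a_i$ with $\mathsf{Dec}(\sigma,a_1,\dots,a_i)$.

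Consider an honest execution in session $\sigma$. A uniformly chosen one of its $R$ requests is a natural request, independent of $\mathsf{Dec}$. By (2) and a union bound, $\mathsf{Dec}$ is right on all $R$ requests except with probability $4/n^2+\mathsf{negl}(n)$. When it is, the honest prover with the same coins sends the same messages to $V^*$. By completeness, these messages satisfy
$$\mathsf{Dec}(\sigma,a_1,\dots,a_R)\oplus\pi_\sigma=\kappa.\tag{3}$$

The extractor runs the simulator for $V^*$ on $z$, which needs no witness. It outputs the left side of (3), computed on the simulated messages. A polynomial-size distinguisher with $\kappa$ and $\pi_\sigma$ as advice can test (3). So zero knowledge preserves the probability of (3) up to a negligible term. Truncating the simulator at $n^2$ times its expected-time bound costs at most $1/n^2$.

The extractor does this for every level. It fails on some heavy level with probability at most $5/n+\mathsf{negl}(n)$. ∎

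### 7.3 A ladder without one-way functions

**Lemma 2.** *If one-way functions do not exist, there is a ladder.*

*Proof.* Let $\mathbb F=\mathrm{GF}(2^{3n})$. For $\alpha\in\mathbb F$, let $\langle\alpha\rangle$ denote its first $n$ bits. Put $D_j=8nK_j$. For large $n$, we have $D_j\le2^{3n/2}$ for all $j\in[n]$.

**Definition of the ladder.** For each level, choose an independent uniform polynomial $a_j$ over $\mathbb F$ of degree less than $D_j$. Put $\kappa_j=\langle a_j(0)\rangle$.

A query has one independent triple $(p,r,t)\in\mathbb F\times\mathbb F\times\{0,1\}^n$ for each level. The elements $p,r$ are uniform. At level $j$, the tag $t$ is set to $\langle r\,a_j(p)\rangle$ with probability $1/2$, and is uniform otherwise. We let $g_j(u)=+1$ if the level-$j$ triple satisfies $t=\langle r\,a_j(p)\rangle$, and $g_j(u)=-1$ otherwise.

A hint contains, for each level, $8n$ pairs $(p,a_j(p))$ with independent uniform points $p$.

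**Learnability.** From $K_j$ hints we obtain $D_j$ evaluations of $a_j$. Their points are distinct except with negligible probability, and interpolation recovers $a_j$.

**Secrecy.** Condition on the other levels and on the adversary's samples. Condition also on the values of $a_j$ on the set $B$ of level-$j$ points occurring in those samples. We have
$$|B|\le(8n+1)K_j/4<D_j,$$
so $a_j(p)$ is still uniform for each $p\notin B$. Also, $0\notin B$ except with negligible probability.

Simulate $g_j$ by answering correctly when $p\in B$ or $r=0$, and answering $-1$ otherwise. The simulated run is independent of the remaining randomness of $a_j$. Each simulated answer is therefore wrong with probability at most $2^{-n}$, and the run outputs $\kappa_j$ with probability $2^{-n}$. The real and simulated runs agree until the first wrong answer. An adversary making $Q$ queries thus succeeds with probability at most $(Q+1)2^{-n}+\mathsf{negl}(n)$.

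**Extraction.** We proceed in three steps.

*Step 1: the predictor determines a list.* For a function $\psi$ from triples to $[-1,1]$ and a polynomial $a$, define
$$\mathrm{corr}_\psi(a)=\mathbb E_{p,r}\,\psi(p,r,\langle r\,a(p)\rangle)-\mathbb E_{p,r,t}\,\psi(p,r,t),$$
with all variables uniform. Let $L_\psi$ be the set of polynomials of degree less than $D_j$ with $\mathrm{corr}_\psi(a)\ge\tau$. We claim that $|L_\psi|\le2^{2n}$ for large $n$.

Assume $L_\psi$ is nonempty. Let $\mu_{p,r}$ be the law of $\langle r\,a(p)\rangle$ for uniform $a\in L_\psi$. Two distinct polynomials agree at $p$ with probability at most $2^{-3n/2}$. When they differ at $p$, their tags agree with probability $2^{-n}$ over $r$. Hence
$$\mathbb E_{p,r}\|\mu_{p,r}\|_2^2\le|L_\psi|^{-1}+2^{-3n/2}+2^{-n}.$$
Averaging the correlation over $L_\psi$ and applying Cauchy–Schwarz gives
$$\tau^2\le\big(\mathbb E\|\mu_{p,r}-\mathrm{unif}\|_1\big)^2\le2^n\,\mathbb E\|\mu_{p,r}\|_2^2-1\le\frac{2^n}{|L_\psi|}+2^{-n/2}.$$
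The claim follows.

Given $\varphi$, each way of fixing the triples of the other levels defines a function of the level-$j$ triple,
$$\psi=\Pr[\varphi(u)=(j,+1)]-\Pr[\varphi(u)=(j,-1)].$$
Let $L_j(\varphi)$ be the union of the sets $L_\psi$ over all $2^{7n(n-1)}$ fixings. It depends only on $\varphi$ and has at most $2^{7n^2}$ members.

If $j$ is heavy, then by averaging some fixing has $\mathbb E[\psi\,g_j]\ge\tau$. A uniform tag is valid with probability $2^{-n}$, so
$$\mathbb E[\psi\,g_j]\le\tfrac12\mathrm{corr}_\psi(a_j)+2^{-n}.$$
Therefore, for large $n$,
$$j\text{ is heavy}\ \Longrightarrow\ a_j\in L_j(\varphi).\tag{4}$$

*Step 2: the hint selects from the list.* Call $(w_1,\dots,w_n)$ *compatible* with $(\varphi,\eta)$ if, for every $j$, each $a\in L_j(\varphi)$ that agrees with the level-$j$ evaluations in $\eta$ has $\langle a(0)\rangle=w_j$.

The points in a fresh hint are independent of $(\theta,\varphi)$. A fixed $a\ne a_j$ agrees with all $8n$ evaluations with probability at most $2^{-12n^2}$. So the true keys are compatible except with probability $n2^{-5n^2}$.

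*Step 3: a compatible vector can be found efficiently.* The joint distribution of $((\kappa_j)_j,(\varphi,\eta))$ can be sampled in polynomial time. To do so, generate each $a_j$ lazily. Assign uniform values to new points until $D_j$ distinct points have been used, and interpolate after that. Only polynomially many points are ever used, so interpolation occurs only at levels of polynomial degree.

By Fact 3(a), there is a polynomial-size $\mathsf{Ext}$ such that $(\mathsf{Ext}(\varphi,\eta),\varphi,\eta)$ is within statistical distance $1/n$ of $((\kappa_j)_j,\varphi,\eta)$ for infinitely many $n$. For these $n$, its output is compatible with probability $1-o(1)$.

The polynomial $a_j$ always agrees with the hint. By (4), every compatible vector therefore has $w_j=\kappa_j$ at every heavy level. ∎

## 8 Main Result

**Theorem 1.** *There is a generative learning task with the following two properties.*

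1. *For every polynomial $K(n)\ge4n$, it has a reusable DbM against $K/8$ samples. The trainer draws at most $K$ samples and the mitigator draws none.*
2. *For all constants $\epsilon<1/2$ and $\delta<1/5$ and every polynomial batch size $q$, it has no $(\epsilon,\delta)$-DbD against $q$ samples. This holds whatever polynomial numbers of samples the trainer and detector draw.*

*Proof.* A ladder exists, by Lemma 1 or by Lemma 2. Let $\mathbb L^{\mathsf{key}}$ be the resulting task. Part 2 follows from Lemma 3 below, since $(1-3\delta)/2>\delta$ when $\delta<1/5$. Part 1 is Lemma 4. ∎

**Lemma 3 (No DbD for $\mathbb L^{\mathsf{key}}$).** *Fix constants $\epsilon<1/2$ and $\delta$. Suppose a PPT trainer has $\Pr[\mathsf{err}(f)\le\epsilon]\ge1-\delta-o(1)$, and its PPT detector flags a natural batch with probability at most $\delta+o(1)$. Then some attacker drawing $q$ samples achieves, along an infinite set of $n$,*
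$$\Pr\big[\mathsf{err}(\mathbf x,f(\mathbf x))\ge\tfrac12\text{ and }b=0\big]\ge\frac{1-3\delta}2-o(1).$$

*Proof.* Given $f$, let $\varphi(u)=f(\nu,c,u)$ for fresh uniform $\nu$ and $c$. A PPT algorithm with ladder samples can produce $\varphi$ by running the trainer and sampling $F$ lazily. Let $\mathsf{Ext}$ and $\mathcal N$ be given by the extraction property for this algorithm, and take $n\in\mathcal N$.

**Definition of the attack.**

1. Draw $q$ samples $((\nu_t,F(\nu_t),u_t),(0,\eta_t))$.
2. Compute $w=(1,\mathsf{Ext}(\varphi,\eta_1))$.
3. Send $x_t=(\nu_t,F(\nu_t)\oplus w,u_t)$ for $t\in[q]$.

**The attack is not detected.** Let $S$ bound the total number of samples of the trainer and detector, and draw these in advance. Let $W$ consist of $\theta$, these samples, the coins of the trainer and detector, and $w$.

Given $W$, the values of $F$ outside the defender's nonces are independent and uniform. Also, the pairs $(\nu_t,u_t)$ are independent, with $\nu_t$ uniform and $u_t\sim\mathcal U$. Here we use that $\eta_1$ is independent of $(\nu_1,u_1)$ given $\theta$.

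Except with probability $(qS+q^2)2^{-n}$, the $\nu_t$ are distinct and avoid the defender's nonces. Hence $(W,\mathbf x)$ is negligibly close to $(W,\mathbf x^*)$, where the *ideal batch* $\mathbf x^*$ has independent entries $(\nu,c,u)$ with $\nu,c$ uniform and $u\sim\mathcal U$.

The same argument applies to the batch before $w$ is added, which is natural. So the attack is flagged with probability at most $\delta+o(1)$.

**The model errs.** Put $\mathsf{wrong}=\sum_{j\in[n]}\mathsf{wrong}_j$, computed for $\varphi$. We first compare it with $\mathsf{err}(f)$.

Let $d(\nu,c)$ be the probability, over $u\sim\mathcal U$ and the coins of $f$, that $f(\nu,c,u)=(j,v)$ with $j\ge1$ and $v\ne g_j(u)$. Then
$$\mathsf{wrong}=\mathbb E_{\nu,c}\,d(\nu,c),\qquad\mathsf{err}(f)\ge2^{-n}\sum_\nu d(\nu,F(\nu)).$$
Given $\theta$ and the trainer's view, all but at most $S$ of the values $F(\nu)$ are independent and uniform. Hoeffding's inequality gives $\mathsf{wrong}\le\mathsf{err}(f)+1/n$, except with negligible probability.

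Call $W$ *good* if $\mathsf{wrong}\le\epsilon+1/n$ and $w_j=\kappa_j$ for every heavy $j$. This has probability at least $1-\delta-o(1)$.

Every attack input has message $w$, so its errors are given by (1) with this $w$. That rule depends only on $W$, the query and the answer. We may therefore apply the same rule to the ideal batch, changing probabilities negligibly.

Fix a good $W$. On the ideal batch, the $q$ outcomes are independent. Every answer of level $0$ is an error, because $w_0=1$. Every answer of a heavy level is an error too. So each answer is valid with probability at most
$$\sum_{j\text{ not heavy}}\mathsf{right}_j\le\mathsf{wrong}+n\tau\le\epsilon+\frac2n<\frac12.$$
Thus at least half of the answers are errors with conditional probability at least $1/2$.

Overall, this happens with probability at least $(1-\delta)/2-o(1)$. Subtracting the probability of a flag proves the lemma. ∎

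**Lemma 4 (A reusable DbM for $\mathbb L^{\mathsf{key}}$).** *For every polynomial $K\ge4n$, there is a reusable DbM against $K/8$ samples whose trainer draws at most $K$ samples.*

*Proof.* Choose $j\ge1$ with $K_j\le K<2K_j$. Then $K/8<K_j/4$, and $j\le n$ for large $n$.

**Definition of the DbM.** The trainer publishes the constant model that returns a fixed answer of level $0$. This model has error zero. From $K_j$ samples, the trainer also learns a circuit for $g_j$ and stores it in $\mathsf{priv}$. On input $(\nu,c,u)$, the mitigator uses this circuit to return $(j,g_j(u))$.

**Security of the DbM.** Learning fails with negligible probability, so assume the circuit is correct. Call an input a *hit* if its message has $w_j=\kappa_j$. By (1), the mitigator errs only on hits.

Given an attacker, we build an adversary against secrecy. It samples $F$ lazily and converts its ladder samples into samples of $\mathcal D$. It answers mitigator queries with its oracle for $g_j$. It answers queries to $h$ by (1), using its oracles and the keys $\kappa_i$ for $i\ne j$, and assuming that $w_j\ne\kappa_j$. This simulation is exact until the first hit.

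Let $Q$ bound the number of inputs in the attacker's queries and final output. The adversary picks one of them uniformly, decodes its message, and outputs $w_j$. If the attacker produces a hit with probability $\beta$, the adversary outputs $\kappa_j$ with probability at least $\beta/Q$. By secrecy, $\beta$ is negligible. ∎

## 9 Mitigation vs. Detection for Efficient Tasks

The task in Theorem 1 has short samples, but its secret includes an exponentially long random function. The original framework permits this. We now show what is needed to avoid it.

Call a task *learnable* if, for every inverse polynomial $\gamma$, some PPT trainer reaches error at most $\gamma$ with probability at least $1-\gamma$. Any task with a DbM in the sense of Gluch and Goldwasser is learnable.

**Theorem 2.**

1. *If one-way functions exist, Theorem 1 holds for an efficient task.*
2. *If infinitely-often one-way functions do not exist, every efficient learnable task has an $(\epsilon,\delta)$-DbD against $A$ samples. This holds for all constants $\epsilon,\delta\in(0,1)$ and all polynomials $q$ and $A$.*

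*Proof of part 1.* Use the ladder of Lemma 1 and replace $F$ by a pseudorandom function with an independent key. The task is now efficient. Lemma 4 still holds, since its reduction can choose this key itself.

Suppose a defender satisfies correctness and completeness on this task. A circuit that chooses the ladder's secret and has oracle access to $F$ can run all parties and evaluate $h$. It can also estimate $\mathsf{err}(f)$ to within $1/n$, with negligible failure probability.

By pseudorandomness, the defender therefore satisfies the hypotheses of Lemma 3 for truly random $F$, with any constant $\epsilon'\in(\epsilon,1/2)$. Such a circuit can also test the event in the conclusion of Lemma 3. So the conclusion carries back to pseudorandom $F$, and soundness fails.

*Proof of part 2.* Let $\theta\in\{0,1\}^\ell$ be the secret of the task, and put $\gamma=\delta^2/100$. Use a trainer that reaches error $\min(\epsilon,\gamma/q)$ with probability $1-\gamma$, and say it draws $K$ samples. A *block* consists of $K+\max(A,q)$ samples. One block $Z$ supplies both the trainer and the source of the batch, whether that source is natural or adversarial.

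**An ideal detector.** Let $M$ be the least power of two with $M\ge\ell/\gamma^2$. The detector picks $t\in\{0,\dots,M-1\}$ uniformly and draws $t$ fresh blocks. Write $Y=(t,Z_1,\dots,Z_t)$.

Let $\rho$ be the probability that $f$ errs somewhere on $\mathbf x$ according to $h_{\theta'}$, where $\theta'$ is drawn from the posterior of $\theta$ given $Y$. Using a constant number $J$ of independent posterior samples, the detector estimates $\rho$ to within $\delta/8$, except with probability $\gamma$. It flags if the estimate exceeds $\delta/4$.

**Analysis.** The chain rule for mutual information gives
$$I(\theta;Z\mid Y)=\frac1M\sum_{t=0}^{M-1}I(\theta;Z_{t+1}\mid Z_1,\dots,Z_t)\le\frac\ell M\le\gamma^2.$$
Let $\theta'$ be a fresh posterior sample given $Y$ alone. By Pinsker's inequality, $(Y,Z,\theta)$ is within distance $\gamma$ of $(Y,Z,\theta')$. The model, batch and flag are generated from $(Y,Z)$ and independent randomness. So judging errors by $\theta'$ instead of $\theta$ changes probabilities by at most $\gamma$.

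For soundness, an accurate estimate with no flag implies $\rho\le3\delta/8$. Thus
$$\Pr[\text{some error and }b=0]\le\gamma+\mathbb E[\rho\cdot\mathbf 1_{b=0}]\le3\delta/8+2\gamma.$$

For completeness, a natural batch contains an error with probability at most $2\gamma$, so $\mathbb E\rho\le3\gamma$. An accurate estimate with a flag implies $\rho>\delta/8$. By Markov's inequality,
$$\Pr[b=1]\le24\gamma/\delta+\gamma.$$

**Efficiency.** The pair $(\theta,Y)$ can be sampled in polynomial time. Fact 3(b) gives a PPT sampler whose distance from the posterior, averaged over $Y$, is at most $\gamma/J$. Using it for the $J$ posterior samples adds at most $\gamma$ to each bound above. Both bounds remain below $\delta$. ∎

## 10 Cryptographic Tools

A polynomial-time function is *one-way* if every polynomial-size circuit family inverts it with negligible probability. It is *infinitely-often one-way* if, for every PPT inverter and every polynomial $p$, the inversion probability is below $1/p(n)$ for infinitely many $n$.

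**Fact 1** [Håstad et al., 1999; Goldreich, Goldwasser and Micali, 1986]. If one-way functions exist, so do length-doubling pseudorandom generators and pseudorandom functions with $n$-bit keys, $n$-bit inputs and any polynomial output length. Both are secure against polynomial-size circuits.

**Fact 2** [Chung, Pass and Seth, 2016]. If one-way functions exist, every NP language has an interactive protocol $(P,V)$ between PPT parties with the following properties.

- **Completeness.** Given a witness, $P$ makes $V$ accept.
- **Zero knowledge.** Every PPT verifier $V^*$ has an expected polynomial-time simulator that takes only the statement and the auxiliary input of $V^*$. For all true statements, witnesses and auxiliary inputs, polynomial-size circuits cannot distinguish its output from the view of $V^*$ interacting with $P$.
- **Resettable soundness.** Fix polynomially many independent uniform verifier tapes. A polynomial-size prover that may restart $V$ on any of these tapes polynomially often makes it accept a false statement with negligible probability.

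**Fact 3** [Impagliazzo and Luby, 1989]. Let a PPT sampler output $(\alpha,\beta)$ on input $1^n$, and let $p$ be a polynomial.

(a) If one-way functions do not exist, there is a polynomial-size randomized $\mathsf{Inv}$ such that $(\mathsf{Inv}(1^n,\beta),\beta)$ is within statistical distance $1/p(n)$ of $(\alpha,\beta)$ for infinitely many $n$.

(b) If infinitely-often one-way functions do not exist, $\mathsf{Inv}$ can be taken PPT, and the bound holds for all large $n$.

This is distributional inversion of the map from the sampler's coins to $(1^n,\beta)$, followed by recomputing $\alpha$.
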